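# Oracle Complexity of Autonomous Sparse Mean-CVaR Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The autonomous sparse mean-CVaR (ASMCVaR) model replaces the constraint of holding at most $m$ of $N$ assets by a quadratic penalty, of weight $1/(2\gamma)$, on all but the $m$ largest positions. Its approximation guarantee concerns a global minimizer, whereas its solver only aims at a critical point. We determine the cost of solving the model globally to additive accuracy $\epsilon$. Let $N_*=\min\{N,1/(\gamma\epsilon)\}$, and let an oracle minimize the mean-CVaR objective plus any convex function of the weights. If $N_*/m$ is sufficiently large and $\epsilon\log(N_*/m)$ is sufficiently small, then $(\Theta(N_*/m))^m$ oracle calls are necessary and sufficient. The worst case is taken over bounded returns, sample sizes and confidence levels. Thus the cost stops growing with the number of assets at $N\approx1/(\gamma\epsilon)$, and below that size exhaustive search is optimal up to a constant factor in the base. The lower bound is unconditional and rests on a multilevel code. For explicitly given markets at any fixed confidence level, we prove complementary running-time lower bounds under SETH and Gap-ETH.

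## 1. Introduction

Conditional value-at-risk (CVaR) is the average loss over the worst outcomes of an investment. Its sample version can be minimized by linear programming (Rockafellar & Uryasev, 2000). A limit on the number of holdings destroys this convexity, and exact methods then search over supports (Kobayashi et al., 2021).

Lin et al. (2024) propose to avoid this search. Their ASMCVaR model penalizes the squared weights outside the $m$ largest positions. They show that the objective value of a global minimizer approaches the $\ell_0$-constrained optimum as $\gamma\searrow0$. They solve the model by proximal alternating linearized minimization (PALM), and they name faster solvers as a direction for improvement.

The convergence theory of PALM yields a critical point (Bolte et al., 2014), to which the approximation guarantee need not apply. It is therefore natural to ask how much easier the penalty makes the global problem. We show that it acts as a cap on the number of assets: at accuracy $\epsilon$, the problem is about as hard as choosing $m$ assets out of $\min\{N,K\}$, where $K=1/(\gamma\epsilon)$. We make four contributions.

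1. We solve ASMCVaR to accuracy $\epsilon$ with a number of convex programs that does not depend on $N$. One program suffices if $K\le8m$. Otherwise, a simple sampling scheme succeeds with probability at least $(m/K)^m$ per run (Theorem 3.3).
2. We prove a matching lower bound, up to an absolute constant in the base, for all randomized algorithms that access the market through convex programs in the weights (Theorem 3.7). It assumes $N_*\ge2^{19}m$ and $\epsilon\le1/(32\log_2(N_*/m))$, and its markets have many scenarios and a confidence level close to one.
3. In the same oracle model, the boundary $K=8m$ is sharp. Exceeding it by any fixed factor forces exponentially many calls in $m$, provided $N\ge2m$ and $\epsilon$ is small (Theorem 3.8).
4. For algorithms that read the return matrix, we prove conditional lower bounds at every fixed confidence level and every fixed $\gamma$ (Theorem 3.9). These cover PALM and its accelerations.

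## 2. Preliminaries and Related Works

### 2.1. Mean-CVaR Objective

Let $R\in\mathbb R^{T\times N}$ contain the returns of $N$ assets in $T$ scenarios, and let $\mu=R^\top\mathbf 1/T$. Portfolios lie in $\Delta=\{w\ge0:\mathbf 1^\top w=1\}$. We write $w(S)=\sum_{j\in S}w_j$. Given a confidence level $c\in(0,1)$, a target return $\rho$ and a weight $\lambda\ge0$, define the convex function

$$
F(w)=\min_{\tau\in\mathbb R}\Big\{\tau+\frac1{(1-c)T}\sum_{t=1}^T\big(-(Rw)_t-\tau\big)_+\Big\}+\lambda(\mu^\top w-\rho)^2. \tag{1}
$$

### 2.2. ASMCVaR Model

Let $1\le m<N$, and let $w_{(1)}\ge\dots\ge w_{(N)}$ be the sorted weights. After eliminating the auxiliary variables, the model of Lin et al. (2024) is

$$
\Psi^*=\min_{w\in\Delta}\Psi(w),\qquad \Psi=F+P,\qquad P(w)=\frac1{2\gamma}\sum_{j>m}w_{(j)}^2. \tag{2}
$$

An *$\epsilon$-solution* is a portfolio with $\Psi(w)\le\Psi^*+\epsilon$. Throughout,

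$$
K=\frac1{\gamma\epsilon},\qquad N_*=\min\{N,K\}.
$$

For an asset pool $S\subseteq[N]$, the *pool program* is

$$
G(S)=\min_{w\in\Delta}\Psi_S(w),\qquad \Psi_S(w)=F(w)+\frac1{2\gamma}\sum_{j\notin S}w_j^2. \tag{3}
$$

It is a convex quadratic program, solvable in polynomial time for rational data (Kozlov et al., 1980). Since $\Psi=\min_{|S|=m}\Psi_S$, solving $\binom Nm$ pool programs solves (2) exactly.

### 2.3. Existing Guarantees for Sparse Models

Zhang et al. (2018) apply PALM, with momentum and continuation, to a closely related quadratic relaxation. Their convergence guarantee for PALM concerns stationarity. Askari et al. (2021) and Yi & Li (2026) obtain global guarantees for sparse regression-type problems, with errors governed by the rank of the data. Enumeration based on the approximate Carathéodory theorem (Barman, 2014) has an exponent of $N$ that grows with the accuracy. Gondauri (2026) proves W[1]-hardness in the cardinality for an equally weighted variance model with a hard cardinality constraint. None of these works determines the cost of solving (2), and we know of no earlier bound on its number of convex programs that is independent of $N$.

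### 2.4. Related Techniques

Our algorithms resemble branching on active constraints (Matoušek, 1995) and sampling by current cost in clustering (Jaiswal et al., 2014). Our oracle argument follows the resisting-oracle method of Nemirovski & Yudin (1983). Its closest relatives are the oracle lower bounds for radii of convex bodies (Brieden et al., 2001) and the centerpoint bounds of Basu & Oertel (2017). The hard family combines the greedy codes of Gilbert (1952) in the multilevel manner of Imai & Hirakawa (1977). The reduction from satisfiability groups variables as in Pătraşcu & Williams (2010).

## 3. Complexity of the ASMCVaR Model

### 3.1. Convex Programming Oracle

We charge one unit for an entire convex program.

**Definition 3.1 (Convex programming oracle).** A query is a proper, lower semicontinuous, convex function $\varphi:\Delta\to(-\infty,+\infty]$. A valid answer is a portfolio $w$ and an affine function $\ell$ such that

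$$
\ell\le F\text{ on }\Delta,\qquad \ell(w)=F(w),\qquad w\in\arg\min_\Delta(\ell+\varphi).
$$

An answer thus gives a minimizer of $F+\varphi$, its value and a certifying subgradient. Special cases include function and subgradient evaluations, proximal steps in $w$, programs on a fixed support, and pool programs for any value of $\gamma$.

Fix $\lambda$ and $\rho$. Let $Q=Q(N,m,\gamma,\epsilon)$ be the least call budget with which a randomized algorithm finds an $\epsilon$-solution with probability at least $1/2$. It must do so for all $T$, all $c$, all $R\in[-1,1]^{T\times N}$ and every valid oracle. The algorithm knows every parameter except $R$, and its computation between calls is unrestricted.

### 3.2. Tail Sampling Algorithm

Let $w^*$ minimize $\Psi$, and let $S^*$ index $m$ largest weights of $w^*$. If a pool inside $S^*$ is not yet good enough, its solution puts weight on the missing assets.

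**Lemma 3.2.** Let $S\subseteq S^*$, and let $w$ solve the pool program for $S$. Then

$$
G(S)-\Psi^*\le\frac1\gamma\sum_{j\in S^*\setminus S}w_jw_j^*.
$$

Supplementary A.1 contains the proof. The lemma suggests the following scheme, started from $S=\varnothing$.

1. Compute a solution $w$ of the pool program for $S$.
2. If $|S|=m$, or if $w$ vanishes outside $S$, return $w$.
3. Otherwise draw $j\notin S$ with probability proportional to $w_j$, add it to $S$, and go to step 1.

**Theorem 3.3.** The following hold for every continuous convex function $F$ on $\Delta$.

(i) If $K\le8m$, every minimizer of $F$ is an $\epsilon$-solution.

(ii) If $K\ge em$, one run of the scheme returns an $\epsilon$-solution with probability at least $(m/K)^m$. Consequently, $Q\le(4N_*/m)^m$.

(iii) If $K\ge m$, a deterministic search finds an $\epsilon$-solution with at most $(2eK/m)^m$ pool programs.

See Supplementary A.2. Part (i) uses a standard tail inequality (Foucart & Rauhut, 2013, Theorem 2.5). Since $(2eK/m)^m\le e^{2K}$, model (2) can be solved to accuracy $\epsilon$ in time $2^{O(1/(\gamma\epsilon))}$ times a fixed polynomial in the input length, for all $m$ and $N$.

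### 3.3. Unconditional Lower Bounds

We need three lemmas. The first turns linear forms into markets.

**Lemma 3.4.** Let $\ell_1,\dots,\ell_r$ be linear forms with coefficients in $[-1,1]$. Let $T\ge2r$ and $f_0=\lambda(r/(2T)-\rho)^2$. There is an explicit $R\in[-1,1]^{T\times N}$ with the following properties on $\Delta$.

(i) If $(1-c)T\le1$ and $\max_t\ell_t\ge0$, then $F=f_0+\frac12\max_t\ell_t$.

(ii) If $\min\{c,1-c\}T\ge2r$, then $F=f_0+\frac1{2(1-c)T}\sum_t(\ell_t)_+$.

The second hides one sparse portfolio among many. Here $\operatorname{dist}_1$ denotes $\ell_1$ distance.

**Lemma 3.5.** Let $\mathcal C$ be a finite set of $m$-sparse portfolios, and let $2\le M\le|\mathcal C|$. Let $B$ be the convex hull of all averages of $M$ distinct members of $\mathcal C$. If

$$
\tfrac14\operatorname{dist}_1(w,B)+P(w)>\epsilon\quad\text{for all }w\in\Delta, \tag{4}
$$

then $Q\ge\dfrac{|\mathcal C|}{2(M-1)}-1$.

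The difficulty is to satisfy (4) with a large family. Averaging many nearby sparse portfolios can spread their differences so thinly that the penalty almost vanishes. Keeping all portfolios far apart prevents this, but leaves too few of them. Our family allows nearby portfolios, while confining closer ones to smaller sets of assets.

**Lemma 3.6.** Let $b\ge9$ be an integer with $m2^b\le N$. There is a set $\mathcal C$ of at least $2^{(b-8)m}$ portfolios, all $m$-sparse, with the following property. For every set $S$ of $m$ assets, some vector $a\ge0$ vanishing on $S$ satisfies

$$
\|a\|_2^2\le 2m2^b,\qquad \|a\|_\infty<b,
$$

and $a^\top u\ge1/4$ for all but at most one $u\in\mathcal C$.

These lemmas are proved in Supplementary A.3–A.5. They allow $M=2$, so that an entire convex program rules out at most one candidate. This gives the main result, proved in Supplementary A.6.

**Theorem 3.7.** Let $b\ge9$ be an integer with $m2^b\le\min\{N,K/1024\}$ and $\epsilon\le1/(32b)$. Then

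$$
Q\ge2^{(b-8)m-1}-1. \tag{5}
$$

In particular, if $N_*\ge2^{19}m$ and $\epsilon\le1/(32\log_2(N_*/m))$, then

$$
\frac12\Big(\frac{N_*}{2^{19}m}\Big)^m-1\ \le\ Q\ \le\ \Big(\frac{4N_*}{m}\Big)^m. \tag{6}
$$

A simpler family shows exactly where the exponential growth begins (Supplementary A.7).

**Theorem 3.8.** Let $0<\delta<1$, $N\ge2m$ and $\epsilon<\delta/8$. If $K\ge8m/(1-\delta)^2$, then

$$
Q\ge\tfrac12e^{\delta^2m/8}-1.
$$

Each market that hides a portfolio has an $m$-sparse global minimizer. Both theorems therefore also apply to the weaker task of finding $w$ with $\Psi(w)$ at most $\epsilon$ above the $\ell_0$-constrained optimum.

### 3.4. Lower Bounds for Explicit Markets

The preceding markets have very many scenarios and $(1-c)T\le1$. The oracle also hides $R$, whereas the PALM implementation of Lin et al. (2024) reads it. We remove these restrictions under two standard hypotheses, with less precise bounds.

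- **SETH** (Impagliazzo & Paturi, 2001). For every $s<1$ there is $k$ such that $k$-SAT on $n$ variables has no $O(2^{sn})$-time algorithm.
- **Gap-ETH** (Dinur, 2016; Manurangsi & Raghavendra, 2017). There are constants $\sigma,\eta,d>0$ for which the following task has no $O(2^{\sigma n})$-time algorithm. Given a 3-CNF formula on $n$ variables, each occurring in at most $d$ clauses, distinguish satisfiability from the case where every assignment violates more than $\eta n$ clauses.

This bounded-occurrence form follows from the form with $O(n)$ clauses by the linear-size reduction of Papadimitriou & Yannakakis (1991).

**Theorem 3.9.** Fix rational $c\in(0,1)$, $\gamma>0$, $\lambda\ge0$ and $\rho$. Consider explicitly given returns in $[-1,1]$, and let $|I|$ be the input length.

(i) Assume SETH. For fixed $m$, $\alpha\ge0$ and $p\ge1$ with $\alpha+p<m$, no algorithm finds an $\epsilon$-solution in time $O(\epsilon^{-\alpha}|I|^p)$.

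(ii) Assume Gap-ETH. There are $\alpha,\kappa_0>0$ such that, for each fixed rational $\kappa\ge\kappa_0$, no algorithm finds an $\epsilon$-solution of all instances with $K=\kappa m$ in time $\kappa^{\alpha m}|I|^{O(1)}$.

See Supplementary A.8. The randomized hypotheses give the same conclusions for randomized algorithms. By part (ii), at fixed $\gamma$ the factor $2^{O(1/\epsilon)}$ of Section 3.2 cannot be reduced to $2^{o(1/\epsilon)}$ under Gap-ETH.

## 4. Implications for Parameter Setting

Our results concern the worst case, and we report no experiments.

Lin et al. (2024) use $\gamma=10^{-5}$ and, among other sizes, $m=10$. At $\epsilon=10^{-3}$ this gives $K=10^8$. Taking $b=13$ in (5) shows that markets with $81{,}920$ assets can require $2^{49}-1$ oracle calls. Their data sets have at most $100$ assets. At that size, our upper bound does not improve on enumeration and Theorem 3.7 does not apply.

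The saving in Theorem 3.3 appears when $N$ is much larger than $K$. In that regime a portfolio can hold a substantial but diffuse tail at little cost. The theorem therefore does not solve the $\ell_0$-constrained model. Once $\gamma\le1/(N\epsilon)$, we have $N_*=N$, and under the hypotheses of (6) no oracle algorithm beats enumeration by more than a factor $2^{O(m)}$.

## 5. Conclusion

Under the conditions of Theorem 3.7, the oracle complexity of ASMCVaR is that of exhaustive search over $\min\{N,1/(\gamma\epsilon)\}$ assets, up to a constant factor in the base. Sampling from the tail attains the bound that is independent of $N$, and a multilevel code shows that no choice of convex programs does substantially better. We have not determined the best constant in the base. It also remains open whether an unconditional bound of the same form holds at a fixed confidence level and fixed $\gamma$.

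## A. Supplementary Materials

We use the following counting bound twice. For an integer $n$ and reals $y\ge1$ and $0<r\le n$,

$$
\sum_{k\le r}\binom nk y^k\le\Big(\frac{yn}{r}\Big)^r\sum_{k=0}^n\binom nk\Big(\frac rn\Big)^k\le\Big(\frac{eyn}{r}\Big)^r. \tag{7}
$$

### A.1. Proof of Lemma 3.2

Let $D=S^*\setminus S$. For $0<t<1$, the optimality of $w$ and the convexity of $F$ give

$$
\Psi_S(w)\le\Psi_S\big((1-t)w+tw^*\big)\le(1-t)\Psi_S(w)+t\Psi_S(w^*)-\frac{t(1-t)}{2\gamma}\sum_{j\notin S}(w_j-w_j^*)^2.
$$

Rearrange, divide by $t$ and let $t\searrow0$. Keep only the terms with $j\in D$ in the last sum. Since $\Psi_S(w^*)=\Psi^*+\frac1{2\gamma}\sum_{j\in D}(w_j^*)^2$, we obtain

$$
G(S)-\Psi^*\le\frac1{2\gamma}\sum_{j\in D}\big[(w_j^*)^2-(w_j-w_j^*)^2\big]\le\frac1\gamma\sum_{j\in D}w_jw_j^*.\qquad\square
$$

### A.2. Proof of Theorem 3.3

(i) Let $s=\sum_{j>m}w_{(j)}$. Then

$$
\sum_{j>m}w_{(j)}^2\le sw_{(m)}\le \frac{s(1-s)}m\le\frac1{4m}.
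$$

Hence $0\le P\le1/(8\gamma m)\le\epsilon$, which proves the claim.

(ii) Call a pool *good* if $G(S)\le\Psi^*+\epsilon$. Enlarging a pool cannot increase $G$, and $\Psi\le\Psi_S$ when $|S|\le m$. A run therefore succeeds once it reaches a good pool. For $S\subseteq S^*$ and $D=S^*\setminus S$, set

$$
V(S)=\Big(\frac{em}{K}\Big)^{|D|}e^{-m\,w^*(D)}\le1.
$$

We show by induction on $|D|$ that a run at pool $S$ succeeds with conditional probability at least $V(S)$, whichever minimizers are returned.

This is clear for good pools, which include $S^*$. For any other $S\subseteq S^*$, Lemma 3.2 gives

$$
\sum_{j\in D}w_jw_j^*>\frac1K. \tag{8}
$$

The run thus continues, and it draws each $j\in D$ with probability at least $w_j$. Since $e^x\ge ex$,

$$
V(S\cup\{j\})=V(S)\frac K{em}e^{mw_j^*}\ge KV(S)w_j^*.
$$

By induction and (8), the success probability is at least $KV(S)\sum_{j\in D}w_jw_j^*\ge V(S)$. Finally, $V(\varnothing)\ge(m/K)^m$.

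The best of $\lceil(K/m)^m\rceil$ runs succeeds with probability at least $1-1/e$. These runs use at most $2(m+1)(K/m)^m\le(4K/m)^m$ calls. Enumeration uses $\binom Nm\le(4N/m)^m$ calls. The smaller of the two gives the bound on $Q$.

(iii) Build a search tree rooted at the empty pool. At pool $S$, solve (3) and rank the assets outside $S$ by decreasing weight. A *move of length $r$* adds a subset of the first $r$ assets that includes the $r$-th. Explore all sequences of moves of total length at most $K$ that add at most $m$ assets, and return the best portfolio found.

Write the ranked lists of successive moves end to end. A sequence is determined by the positions of its added assets, with a flag on each position that ends a move. By (7), the tree has at most

$$
\sum_{k\le m}\binom{\lfloor K\rfloor}k2^k\le(2eK/m)^m
$$

nodes.

Suppose $S\subseteq S^*$ is not good. Let $x_1\ge x_2\ge\cdots$ be the weights outside $S$, followed by a zero, and let $E_r$ be the first $r$ assets. Then (8) yields

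$$
\sum_r(x_r-x_{r+1})\,w^*(D\cap E_r)>\frac1K\ge\sum_r(x_r-x_{r+1})\frac rK.
$$

So $w^*(D\cap E_r)>r/K$ for some $r$. For the least such $r$, the $r$-th asset belongs to $D$, and adding $D\cap E_r$ is a move of length $r$.

Repeating these moves keeps the pool inside $S^*$ and ends at a good pool. The added sets are disjoint, so the total length is at most $Kw^*(S^*)\le K$. This good pool is therefore in the tree. $\square$

### A.3. Proof of Lemma 3.4

For each $t$, create two scenarios with losses $\ell_t(w)/2$ and $-(\ell_t(w)+\mathbf 1^\top w)/2$. Add $T-2r$ scenarios with zero loss. All returns lie in $[-1,1]$, and the second loss of each pair is nonpositive on $\Delta$. Every asset has mean return $r/(2T)$, so the mean term in (1) equals $f_0$.

In case (i), the minimum over $\tau$ is attained at the largest loss, which is $\frac12\max_t\ell_t(w)$.

In case (ii), at most $2r\le(1-c)T$ losses are positive, and at least $T-2r\ge(1-c)T$ are nonnegative. The one-sided derivatives in $\tau$ show that $\tau=0$ is optimal, which gives the formula. $\square$

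### A.4. Proof of Lemma 3.5

**Markets.** For a polytope $D\subseteq\Delta$, let $h_D(g)=\max_{x\in D}g^\top x$. Linear programming duality gives

$$
\operatorname{dist}_1(w,D)=\max_{\|g\|_\infty\le1}\{g^\top w-h_D(g)\}. \tag{9}
$$

Since $h_D$ is piecewise linear, one finite set of vectors $g$ suffices for all $w$. Also $|h_D(g)|\le1$. On $\Delta$, the function $\frac12\operatorname{dist}_1(\cdot,D)$ is therefore the maximum of finitely many forms $\frac12(g-h_D(g)\mathbf 1)^\top w$ with coefficients in $[-1,1]$.

For $u\in\mathcal C$, let $B_u=\operatorname{conv}(B\cup\{u\})$. Repeat forms so that $B$ and all $B_u$ use the same number $r$. Put $T=2r$ and $c=1-1/T$. Lemma 3.4(i) gives markets with objectives

$$
F_0=f_0+\tfrac14\operatorname{dist}_1(\cdot,B),\qquad F_u=f_0+\tfrac14\operatorname{dist}_1(\cdot,B_u).
$$

They share $T$, $c$ and $f_0$. In market $u$, the portfolio $u$ attains $\Psi^*=f_0$.

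**Answers.** Given a query $\varphi$, choose a minimizer $w$ of $F_0+\varphi$. The distance function is finite and convex on $\mathbb R^N$. By the subdifferential sum rule, it has a subgradient $g$ at $w$ such that $w$ minimizes $g^\top x/4+\varphi(x)$ over $\Delta$. Every such subgradient attains the maximum in (9). Hence $w$ and

$$
\ell(x)=f_0+\tfrac14\big(g^\top x-h_B(g)\big)
$$

form a valid answer for $F_0$. Fix it as the *reference answer* to $\varphi$.

At most $M-1$ members $u\in\mathcal C$ satisfy $g^\top u>h_B(g)$, because the average of any $M$ distinct members belongs to $B$. For every other $u$, we have $h_{B_u}(g)=h_B(g)$. Then (9) gives $\ell\le F_u\le F_0$, with equality at $w$. So the reference answer is also valid for $F_u$.

Let the oracle of market $u$ return the reference answer whenever it is valid, and any valid answer otherwise.

**Counting.** Fix the random choices of an algorithm with budget $Q$, and run it on the reference answers. Treat its output $\hat w$ as one further query, namely the indicator function of $\{\hat w\}$.

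For all but at most $(Q+1)(M-1)$ members $u$, every one of these answers is valid for $F_u$. On such a market the algorithm behaves identically, and $F_u(\hat w)=F_0(\hat w)$. By (4), it fails.

Averaging over the random choices and a uniform $u\in\mathcal C$ gives $1/2\le(Q+1)(M-1)/|\mathcal C|$. $\square$

### A.5. Proof of Lemma 3.6

**The code.** Put $L=2^b$ and $h=\lceil\log_2b\rceil\ge4$. Then $3(h-1)\le2^{h-1}+1\le b$. We can thus write an alphabet of size $L$ as

$$
\Sigma=\Sigma_1\times\dots\times\Sigma_h,\qquad |\Sigma_k|=8\ \ (k<h),\qquad |\Sigma_h|=L/8^{h-1}.
$$

For each $k$, choose a maximal set $\mathcal C_k\subseteq\Sigma_k^m$ whose distinct words have Hamming distance greater than $2^{-k}m$. Balls of that radius around its words cover $\Sigma_k^m$. By (7),

$$
|\mathcal C_k|\ge|\Sigma_k|^m\big(e2^k|\Sigma_k|\big)^{-2^{-k}m}.
$$

Stacking one word from each $\mathcal C_k$ gives a word in $\Sigma^m$, whose $k$-th *layer* is the word taken from $\mathcal C_k$. We have

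$$
\prod_{k\ge1}(8e2^k)^{2^{-k}}=32e,\qquad L^{2^{-h}}\le2.
$$

So there are at least $(L/(64e))^m\ge(L/256)^m$ stacked words.

Identify $[m]\times\Sigma$ with a set $U_0$ of $mL$ assets. A stacked word $(s_1,\dots,s_m)$ defines the portfolio with weight $1/m$ on each asset $(i,s_i)$. Let $\mathcal C$ consist of these portfolios, and write $A_u$ for the support of $u$.

**Nearby words.** Fix $S$ with $|S|=m$, and put $d(u)=|A_u\setminus S|/m$. The words of $u$ and $u'$ have Hamming distance

$$
|A_u\setminus A_{u'}|\le|A_u\setminus S|+|S\setminus A_{u'}|=m\big(d(u)+d(u')\big).
$$

Thus, for $1\le k\le h$, all members with $d(u)\le2^{-k-1}$ have the same first $k$ layers. Taking $k=h$ shows that at most one member has $d(u)\le2^{-h-1}$.

For $1\le k<h$, let $U_k$ be the union of the supports with $d(u)\le2^{-k-1}$. Their first $k$ layers are fixed, so $|U_k|\le mL8^{-k}$.

**The test vector.** For $j\in U_0\setminus S$, set

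$$
a_j=\max\{2^k:0\le k<h,\ j\in U_k\},
$$

and set $a_j=0$ elsewhere. Then

$$
\|a\|_\infty\le2^{h-1}<b,\qquad \|a\|_2^2\le\sum_{k\ge0}4^k\,mL\,8^{-k}=2mL.
$$

Suppose $d(u)>2^{-h-1}$. Let $k\in\{0,\dots,h-1\}$ be the least index with $d(u)>2^{-k-2}$. Either $k=0$ or $d(u)\le2^{-k-1}$, and in both cases $A_u\subseteq U_k$. Hence $a^\top u\ge2^kd(u)>1/4$. $\square$

### A.6. Proof of Theorem 3.7

Take $\mathcal C$ from Lemma 3.6 and $M=2$. Suppose that (4) fails at $w$. Then $P(w)\le\epsilon$, and some $x\in B$ has $\|x-w\|_1\le4\epsilon$. Let $S$ index $m$ largest weights of $w$, and let $a$ be the corresponding vector.

Of any two distinct members of $\mathcal C$, at least one has $a^\top u\ge1/4$. Since $a\ge0$, it follows that $a^\top x\ge1/8$.

On the other hand, $a$ vanishes on $S$, so the Cauchy–Schwarz inequality gives

$$
a^\top w\le\sqrt{2m2^b}\,\sqrt{2\gamma\epsilon}=2\sqrt{m2^b/K}\le\tfrac1{16}.
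$$

Both $x$ and $w$ have total weight one, so

$$
a^\top(x-w)\le\tfrac12\|a\|_\infty\|x-w\|_1<2b\epsilon\le\tfrac1{16}.
$$

Adding these bounds gives $a^\top x<1/8$, a contradiction. Thus (4) holds, and Lemma 3.5 yields (5).

For (6), take $b=\lfloor\log_2(N_*/m)\rfloor-10$. It satisfies the hypotheses of (5), and $2^{b-8}\ge N_*/(2^{19}m)$. The upper bound is Theorem 3.3(ii). $\square$

### A.7. Proof of Theorem 3.8

Choose a set $A$ of $2m$ assets and split it into $m$ pairs. Let $\mathcal C$ consist of the $2^m$ portfolios that put weight $1/m$ on one asset of each pair. Set $M=\lceil2^me^{-\delta^2m/8}\rceil$, so that $2\le M\le2^m$.

Fix $J\subseteq A$ with $|J|=m$. For uniform $u\in\mathcal C$, the variable $u(J)$ has mean $1/2$ and is a sum of $m$ independent variables in $[0,1/m]$. Hoeffding's lemma gives

$$
\mathbb E\,e^{\delta m(1/2-u(J))}\le e^{\delta^2m/8}.
$$

If $x$ is the average of $M$ distinct members, Jensen's inequality yields

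$$
e^{\delta m(1/2-x(J))}\le\frac{2^m}M e^{\delta^2m/8}\le e^{\delta^2m/4}.
$$

Therefore $x(J)\ge1/2-\delta/4$. This linear inequality extends to all $x\in B$.

Suppose that (4) fails at $w$. Choose $J\subseteq A$ of size $m$ that avoids a set of $m$ largest weights of $w$. Since $\operatorname{dist}_1(w,B)\le4\epsilon$,

$$
w(J)\ge\frac12-\frac\delta4-2\epsilon>\frac{1-\delta}2.
$$

Thus

$$
P(w)\ge\frac{w(J)^2}{2\gamma m}>\frac{(1-\delta)^2}{8\gamma m}\ge\epsilon,
$$

a contradiction. Lemma 3.5 and $M-1<2^me^{-\delta^2m/8}$ finish the proof. $\square$

### A.8. Proof of Theorem 3.9

**Reduction.** Given a CNF formula, add unused variables if needed and split the variables into $m$ blocks of size $b$. Suppose each block meets at most $\Lambda\ge1$ clauses. Create one asset for each assignment to each block, so that $N=m2^b$.

Define sets of assets $A_1,\dots,A_r$, one for each block and one for each clause. A block set contains all assets of that block. A clause set contains the assets whose partial assignments satisfy that clause. Apply Lemma 3.4(ii) with

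$$
\ell_t(w)=\frac{\mathbf 1^\top w}m-w(A_t),\qquad T=\Big\lceil\frac{2r}{\min\{c,1-c\}}\Big\rceil.
$$

Then $\Psi\ge f_0$. A satisfying assignment gives an equally weighted $m$-sparse portfolio with $\Psi=f_0$.

**Decoding.** Suppose $\Psi(w)\le f_0+\epsilon$. Let $S$ index $m$ largest weights, and put $z=mw$. The bounds on $P$ and $F$ give

$$
\theta:=z(S^c)\le m\sqrt{2N/K},\qquad \beta:=\sum_t\big(1-z(A_t)\big)_+\le2Tm\epsilon.
$$

Every set $A_t$ disjoint from $S$ satisfies

$$
1\le z(A_t\setminus S)+\big(1-z(A_t)\big)_+. \tag{10}
$$

Summing (10) shows that at most $\theta+\beta$ blocks have no asset in $S$. Since $|S|=m$, at most $\theta+\beta$ blocks have two or more.

In each block with exactly one asset in $S$, use that asset's assignment. Assign the other variables arbitrarily. At most $\Lambda(\theta+\beta)$ clauses meet a block with two or more assets in $S$. Every other violated clause has its set disjoint from $S$. Each asset lies in at most $\Lambda$ clause sets, so (10) bounds the number of those clauses by $\Lambda\theta+\beta$. In total, the assignment violates at most

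$$
2\Lambda m\big(\sqrt{2N/K}+2T\epsilon\big) \tag{11}
$$

clauses. Finding $S$ takes time nearly linear in the length of $w$.

**(i)** Take a $k$-CNF formula on $n$ variables without repeated clauses, and let $b=\lceil n/m\rceil$. For fixed $k$ and $m$, both $\Lambda$ and $T$ are polynomial in $n$. We can therefore make (11) smaller than one with $1/\epsilon=2^b\operatorname{poly}(n)$. Also $|I|=2^b\operatorname{poly}(n)$.

If the formula is satisfiable, every $\epsilon$-solution decodes to a satisfying assignment. The assumed algorithm thus decides $k$-SAT in time $2^{(\alpha+p)n/m}\operatorname{poly}(n)$. Since $(\alpha+p)/m<1$ does not depend on $k$, this contradicts SETH.

**(ii)** Take a Gap-ETH instance on $n$ variables, and set

$$
b=\lfloor\tfrac12\log_2\kappa\rfloor,\qquad m=\lceil n/b\rceil,\qquad \epsilon=\frac1{\gamma\kappa m},\qquad \Lambda=db.
$$

For $n\ge b$, we have $bm\le2n$ and $T=O(bm)$. Hence (11) is at most

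$$
4dn\big(\sqrt2\,\kappa^{-1/4}+O(\kappa^{-1}\log\kappa)\big),
$$

where the implied constant depends only on $c$, $d$ and $\gamma$. Choose $\kappa_0\ge16$ so that this is at most $\eta n$ for all $\kappa\ge\kappa_0$. Decoding an $\epsilon$-solution and counting the violated clauses then distinguishes the two cases.

Finally, $|I|=\operatorname{poly}(n)$ and $\kappa^{\alpha m}\le2^{3\alpha bm}\le2^{6\alpha n}$. Taking $\alpha=\sigma/7$ contradicts Gap-ETH. $\square$
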